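# The Worst-case Cost of Connectivity in Unlabeled Multi-Agent Pathfinding Is Logarithmic on Bounded-Degree Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *Connected Unlabeled Multi-Agent Pathfinding* (CUMAPF), in which $n$ interchangeable agents on a graph $G$ must form a connected set after every step. The known makespan guarantee for general graphs is $\mathrm{diam}(G)+n-1$. The example showing that it is tight is equally slow when the agents may separate. We therefore ask how much connectivity can raise the worst-case makespan of a fixed map. Let $\mu$ be the worst-case optimal makespan on $G$, over instances with at most $n$ agents, when intermediate configurations may be disconnected. We give a deterministic polynomial-time algorithm, *TETHER*, that returns a connected plan of makespan $O(\Delta\mu\log(2+n/\mu))$, where $\Delta$ is the maximum degree. For bounded degree, this bound is tight. In particular, on some 2D grids with obstacles, connectivity raises the worst case from $\Theta(\sqrt n)$ to $\Theta(\sqrt n\log n)$. We also show that a polynomial dependence on $\Delta$ is unavoidable, although its exponent remains open.

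## 1 Introduction

Robots in a swarm often depend on their neighbors for power, communication, or mechanical support. Such a swarm has to change its shape and position without coming apart.

*Connected Unlabeled Multi-Agent Pathfinding* (CUMAPF) models this task on a graph. Without the connectivity constraint, maximum flow gives a makespan-optimal plan (Yu and LaValle 2013). With it, optimization is NP-hard (Fekete et al. 2023). Suzuki and Okumura (2025) showed that every instance is nevertheless solvable: their algorithm PULL needs at most $\mathrm{diam}(G)+n-1$ steps.

They also gave an instance attaining this bound. In that instance, all agents pass through one corridor in single file, so the same number of steps is needed without the connectivity constraint. The example leaves open what happens on maps with many parallel routes, where $n$ can be exponentially larger than the time that unconstrained agents ever need. This suggests the following question.

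> *If a map allows fast reconfiguration whenever the agents may separate, does it also allow fast reconfiguration when they may not?*

Let $M(G,n)$ be the largest optimal makespan of a CUMAPF instance on $G$ with at most $n$ agents. Let $\mu(G,n)$ be the same maximum when intermediate configurations may be disconnected. The question asks how large $M/\mu$ can be.

| Map | Guarantee of PULL | This work |
|---|---|---|
| Any bounded-degree graph | $\mathrm{diam}(G)+n-1$ | $O(\mu\log(2+n/\mu))$ |
| $a\times b$ array of bounded-size cells, bounded degree | $O(a+b+n)$ | $O((a+b)\log n)$ |
| Strong bounded-degree expander | $O(\log\lvert V\rvert+n)$ | $O(\log\lvert V\rvert\log n)$ |
| $d$-dimensional hypercube | $d+n-1$ | $O(d^3)$ |

*Table 1: Makespan guarantees for all instances with $n\ge2$ agents. Corollary 9 gives the precise assumptions for the last three rows.*

**Contribution.** We prove that $M=O(\Delta\mu\log(2+n/\mu))$ on every connected graph of maximum degree $\Delta$, and that such a plan can be found in polynomial time (Theorem 7). The start and target may be arbitrary connected sets. We then construct bounded-degree maps, including grids with obstacles, on which the bound is attained up to a constant factor (Theorem 10). Finally, we show that the factor $\Delta$ cannot be replaced by $\Delta^c$ for any $c<1/2$ (Proposition 11). These results compare two worst cases on the same map; they do not give an approximation ratio for individual instances. The following sections cover definitions, earlier work, the algorithm, and the lower bounds.

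## 2 Preliminaries

**Notation.** Throughout, $G=(V,E)$ is a finite connected simple graph with $|V|\ge2$ and maximum degree $\Delta$. A nonempty set $X\subseteq V$ is *connected* if the induced subgraph $G[X]$ is. A *grid map* is a finite connected induced subgraph of the 2D grid. We write $G\square H$ for the Cartesian product, and $\mathsf P_\ell$ and $\mathsf K_\ell$ for the path and the complete graph on $\ell$ vertices.

**Problem Definition.** A *configuration* is a set of occupied vertices. In one step, each agent waits or moves to a neighbor. No two agents may end on the same vertex or exchange places.

An instance consists of connected sets $S,T$ of equal size. A *relaxed plan* is a sequence of steps leading from $S$ to $T$, and its *makespan* is the number of steps. The plan is *valid* if all its configurations are connected. The reversal of a valid plan is valid.

For $1\le n\le|V|$, we define $M(G,n)$ as the maximum, over instances with $|S|\le n$, of the least makespan of a valid plan. We define $\mu(G,n)$ in the same way with relaxed plans. Single-agent instances and the guarantee of PULL give
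$$\mathrm{diam}(G)\le\mu(G,n)\le M(G,n)\le \mathrm{diam}(G)+n-1.\tag{1}$$

A *pull* from an occupied vertex $u$ to a vacant vertex $v$ advances every agent on a $u$–$v$ path whose inner vertices are occupied. It takes one step and replaces $u$ by $v$ in the configuration.

**Routing number.** Place distinct tokens on all vertices. The *routing number* $\mathrm{rt}(G)$ is the least $\rho$ such that every permutation of the tokens can be realized by swapping along $\rho$ successive matchings. Swapping along a matching yields a relaxed step, because a swap of two unlabeled agents can be omitted. Hence $\mu(G,n)\le\mathrm{rt}(G)$. We use two known results.

- **(R1)** We have $\mathrm{rt}(\mathsf P_\ell)\le\ell$ and $\mathrm{rt}(\mathsf K_\ell)\le2$. For connected graphs, $\mathrm{rt}(G)\le3|V|$ and $\mathrm{rt}(G\square H)\le2\,\mathrm{rt}(G)+\mathrm{rt}(H)$ (Alon, Chung, and Graham 1994).
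- **(R2)** There is a constant $d_0$ with the following property. If $G$ is $d$-regular, $d\ge d_0$, and all nontrivial adjacency eigenvalues have absolute value below $d/72$, then $\mathrm{rt}(G)=O(\log|V|)$ (Nenadov 2022).

We call the graphs in (R2) *strong expanders*. For a large fixed even $d$, they exist in every sufficiently large order (Friedman 2008).

## 3 Related Work

**CUMAPF on general graphs.** Suzuki and Okumura (2025) construct plans from pulls. PULL may perform many pulls per step, but its analysis guarantees progress for only one of them. Our Lemma 1 restates their argument. Later work shows that optimization remains NP-hard under looser proximity constraints (Suzuki and Okumura 2026). We know of no earlier comparison of $M$ with $\mu$ beyond (1).

**Connected motion in the empty grid.** Fekete et al. (2023) obtain a constant-factor approximation for sufficiently thick shapes. Akitaya et al. (2024) obtain makespan linear in the bounding-box perimeter in the sliding-square model. Both works use the geometry of the obstacle-free plane. We borrow from Fekete et al. (2023) the idea of a temporary scaffold that maintains connectivity. For labeled agents, Fekete et al. (2024) derive a lower bound from the fact that a line frees agents only at its ends. Theorem 10 extends that observation to a setting in which the swarm can create new ends.

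**Worst-case routing.** McManamon and Yu (2026) bound the worst-case makespan of labeled agents in terms of the routing number, without a connectivity constraint. They also use disjoint path shifts and repeatedly finish a constant fraction of the pending work. In our setting, each route must also be filled with agents that the swarm can spare.

## 4 Parallel Approach: TETHER

TETHER moves both $S$ and $T$ to a common configuration $Z$, and joins the first plan to the reversal of the second.

### 4.1 Concept

A swarm shaped like a long induced path can spare only its two endpoints. To spare agents in the middle, it needs other connections, and building these already requires spare agents.

We resolve this by reinvesting the agents that we free. Suppose that $m$ agents are spare. They can form $\Omega(m/(\Delta\mu))$ disjoint teams of size $\Omega(\mu)$. The definition of $\mu$ implies that a constant fraction of the teams can reach prescribed parts of the swarm along short disjoint paths. Each successful team connects its part directly to a root vertex. This frees more agents than the new connection occupies, so the supply grows geometrically.

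Once the whole swarm has short connections to the root, the same mechanism fills $Z$. The unfilled part then shrinks geometrically.

### 4.2 Algorithm

Fix an integer $\lambda>\mu(G,n)$ and put $\beta=200\Delta\lambda$. Theorem 7 removes the need to know $\mu$. If $n\le\beta$, we run PULL, so assume $n>\beta$.

Fix a root $r$ and a breadth-first search (BFS) tree $\mathcal B$ of $G$ rooted at $r$. The *tether* of a vertex is its path to $r$ in $\mathcal B$. By (1), a tether has at most $\lambda$ vertices. Let $Z$ be the first $n$ vertices in BFS order. It contains the tether of each of its vertices.

**States.** A vertex of a configuration $X\ni r$ is *shallow in $X$* if its distance from $r$ in $G[X]$ is less than $7\lambda$. A *state* is a pair $(X,W)$ of connected sets with $r\in W\subseteq X$ and $|X|=n$, such that every vertex of $X\setminus W$ is shallow in $X$. The vertices of $X\setminus W$ are called *free*.

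**Sites.** A *site* of a state is a connected set $Q\subseteq V$ with two designated vertices $q,q'\in Q$, possibly equal, such that

- $|Q|\ge4\lambda$ and $|Q\setminus W|\le4\lambda$, and
- every vertex of $Q$ is within distance $4\lambda$ of $q$ in $G[Q]$.

The *tethers of the site* are those of $q$ and $q'$. The procedure `Serve`, given in the proof of Lemma 4, receives disjoint sites. It occupies a constant fraction of them together with their tethers, and reports these sites as *served*.

**Splitting a tree.** We use a standard decomposition `Split`$(F,Y,s)$ of a rooted tree $F\subseteq G$ with marked vertex set $Y$. Repeatedly choose a lowest vertex whose remaining subtree has at least $s$ marked vertices, and detach that subtree. The detached subtrees are the *pieces*, and their roots are their *tops*. The *remainder* is empty or a subtree containing the root, and has fewer than $s$ marked vertices.

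Deleting the top of a piece leaves components with fewer than $s$ marked vertices each. Thus a piece has between $s$ and $\Delta s$ marked vertices. If $|Y|\ge2s$, there are at least $|Y|/(2\Delta s)$ pieces.

```
Algorithm 1: from S to Z        (X is the current configuration)

    (preparation)
 1  pull until X contains the tether of one vertex of S
 2  W ← a connected subset of X with r ∈ W and |W| = n − β
 3  pull until X = W ∪ {first β vertices of V \ W in BFS order}

    (release stage)
 4  blocks, remainder W0 ← Split(spanning tree of G[W] rooted at r, W, 4λ)
 5  declare all blocks held;  z ← 0
 6  while the number g of held blocks is positive
 7      k ← min{ ⌈g/2⌉, ⌊(β + 2λz)/β⌋ }
 8      Serve k held blocks, each with at most one held child
 9      release the served blocks and add their number to z
10      W ← W0 ∪ held blocks ∪ tethers of all blocks served so far

    (settling stage)
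11  W ← {r}
12  while m = |Z \ W| is at least β
13      Serve ⌊m/β⌋ trimmed pieces of Split(B[Z], Z \ W, 4λ)
14      add the served sites and their tethers to W
15  pull until X = Z
```

**Release stage.** We call the pieces from line 4 *blocks*. A block is a *child* of the block containing the parent of its top. In line 8, $q$ is the top of the chosen block. If the block has a held child, $q'$ is the parent of that child's top. Otherwise $q'=q$.

**Settling stage.** In line 13, a piece is *trimmed* by deleting leaves other than its top until exactly $4\lambda$ of its vertices lie outside $W$. Both $q$ and $q'$ are its top.

### 4.3 Theoretical Analysis

We state the lemmas here and outline the two main ones. Appendix A contains the complete proofs. The first lemma implements lines 1, 3 and 15.

**Lemma 1** (after Suzuki and Okumura 2025). *Let $W,X,Y$ be connected sets with $W\subseteq X\cap Y$ and $|Y|\le|X|$. A valid plan of at most $|Y\setminus W|$ pulls leads from $X$ to a configuration containing $Y$.*

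The next lemma performs many pulls at once, even when their paths overlap.

**Lemma 2.** *Let $R\subseteq X$ and $D\subseteq V\setminus X$. Suppose that $X\setminus R$ is connected and contains a neighbor of every vertex of $R\cup D$. Suppose also that a family of paths matches $R$ bijectively to $D$, has all inner vertices in $X\setminus R$, and uses each vertex at most $c$ times. Then a valid plan of at most $c$ steps leads from $X$ to $(X\setminus R)\cup D$.*

Apart from bounding the diameter, the assumption $\lambda>\mu(G,n)$ is used only in the following lemma. We call its paths *pipes*.

**Lemma 3.** *Let $A_1,\dots,A_k$ be pairwise disjoint connected sets of size $4\lambda$, and let $B_1,\dots,B_k$ be another such family. The two families may overlap. If $5k\lambda\le n$, we can find at least $k/3$ vertex-disjoint paths, each with fewer than $2\lambda$ vertices, that start in distinct sets $A_i$ and end in distinct sets $B_j$.*

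*Proof (sketch).* Adding tethers turns the two families into an instance. A short relaxed plan for that instance gives a cheap fractional flow, and integrality of minimum-cost flow gives the paths. ∎

**Lemma 4.** *Let $(X,W)$ be a state with $m$ free vertices, and let $k$ pairwise disjoint sites be given, where $1\le k\le m/\beta$. A valid plan of at most $32\lambda$ steps leads to a configuration $X'\supseteq W$ that contains at least $k/6$ of the sites together with their tethers. All vertices of these served sites, and all vertices of $X'\setminus W$, are shallow in $X'$.*

*Proof (sketch).* Split the free vertices into large pieces and join pieces to sites by Lemma 3. The pipes, sites and tethers use few free vertices, so at least half of the joined pieces can afford to fill their own. Lemma 2 lets them do so simultaneously. ∎

Lemma 4 gives geometric progress in both loops.

**Lemma 5.** *The preparation takes $O(\beta)$ steps. The release stage makes $O(\Delta\log(2+n/\lambda))$ calls to `Serve` and ends with every occupied vertex shallow.*

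**Lemma 6.** *The settling stage reaches $Z$ with $O(\Delta\log(2+n/\lambda))$ calls to `Serve` and fewer than $\beta$ further steps.*

**Theorem 7.** *Let $G$ be connected with maximum degree $\Delta$, and let $\mu=\mu(G,n)$. Then*
$$\mu\le M(G,n)=O\big(\Delta\,\mu\log(2+n/\mu)\big).$$
*For every instance with at most $n$ agents, a valid plan within this bound can be computed in deterministic polynomial time.*

*Proof.* The bound is nondecreasing in both $n$ and $\mu$, so it suffices to treat instances with exactly $n$ agents. Take $\lambda=\mu+1\le2\mu$. If $n\le\beta$, PULL needs $O(\Delta\lambda)$ steps. Otherwise, Lemmas 4–6 give valid plans from $S$ to $Z$ and from $T$ to $Z$, each of makespan $O(\Delta\lambda\log(2+n/\lambda))$. We join the first to the reversal of the second.

Since $\mu$ is unknown, we try every $\lambda$ from $\mathrm{diam}(G)+1$ to $\mathrm{diam}(G)+n$. We abandon a run if the flow computation in Lemma 3 returns fewer than $k/3$ pipes. Every completed run yields a valid plan, and we output the shortest. By (1), the successful value $\mu+1$ is among those tried. Each run uses polynomially many graph searches, minimum-cost flows, and bipartite edge colorings. ∎

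To apply the theorem, we only need to bound the makespan of relaxed plans. The following lemma does so both here and in Section 5.

**Lemma 8.** *Suppose that $V$ is partitioned into connected cells of at most $s$ vertices, each with $\ell\ge1$ designated vertices called slots. Suppose that every permutation moving only slots can be realized by $\rho$ matchings. Then $\mu(G,n)=O((s/\ell)(s+\rho))$ for every $n$.*

**Corollary 9.** *For $n\ge2$, we have $M(G,n)=O(\Delta\,\mathrm{rt}(G)\log n)$. Moreover:*

1. *Suppose that $G$ has bounded degree and is partitioned into connected cells of bounded size, whose adjacency graph has an $a\times b$ grid as a spanning subgraph. Then $M(G,n)=O((a+b)\log n)$.*
2. *On strong expanders of bounded degree, $M(G,n)=O(\log|V|\log n)$.*
3. *On the $d$-dimensional hypercube, $M(G,n)=O(d^3)$.*

*Proof.* The general bound and items 2 and 3 follow from Theorem 7, $\mu\le\mathrm{rt}(G)$, (R1) and (R2). For item 1, choose one slot per cell. By (R1), the slots of two adjacent cells can be exchanged within those cells by $O(1)$ matchings. Simulating routing on the $a\times b$ grid gives $\rho=O(a+b)$, and Lemma 8 gives $\mu=O(a+b)$. ∎

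Item 1 covers, for example, a warehouse formed by a regular array of bounded-size shelves and aisles.

## 5 Tightness and Adversarial Maps

We first show that the logarithm is necessary for every valid plan. The agents start on a long path, which is joined to a large room by corridors of length $\ell$. Agents can leave the path only at a rate proportional to the number of filled corridors, plus a constant. Filling a corridor takes $\ell$ agents that have already left. Each doubling of the number of departed agents beyond $\ell$ therefore takes $\Omega(\ell)$ steps.

**Theorem 10.** *For all integers $k\ge2$ and $\ell\ge\max\{6,\log_2k\}$, there are a graph $G$ of absolutely bounded degree and a number $n=\Theta(k\ell)$ such that*
$$\mu(G,n)=\Theta(\ell)\qquad\text{and}\qquad M(G,n)\ge\frac{\ell}{6}\ln k.$$
*If $k\le\ell$, then $G$ can be chosen to be a grid map.*

On these graphs, $M=\Theta(\mu\log(2+n/\mu))$. Taking $k=\ell$ gives grid maps with $\mu=\Theta(\sqrt n)$ and $M=\Theta(\sqrt n\log n)$. Taking $\ell=\Theta(\log k)$ gives bounded-degree graphs with $\mu=\Theta(\log n)$ and $M=\Theta(\log^2n)$.

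Without a degree bound, the gap can be polynomial.

**Proposition 11.** *For infinitely many $n$, there is a graph with $\Delta=n$, $\mu(G,n)=\Theta(\sqrt n)$, and $M(G,n)=\Theta(n)$. Hence the factor $\Delta$ in Theorem 7 cannot be replaced by $\Delta^c$ for any $c<1/2$.*

Appendix B proves both statements.

## 6 Conclusion and discussion

We compared the worst-case makespan of a map with and without the connectivity constraint. For bounded degree, the ratio is $O(\log(2+n/\mu))$, and some grid maps attain this order. In particular, a bounded-degree map has $M=\Omega(n)$ only if it already has $\mu=\Omega(n)$. Two questions remain.

**Dependence on the degree?** The best exponent of $\Delta$ in Theorem 7 lies between $1/2$ and $1$. Our analysis loses the factor $\Delta$ because a piece produced by `Split` may be $\Delta$ times larger than requested, yet it supplies only one pipe.

**A practical version.** The constants of TETHER are large, and we have not evaluated it experimentally. Its steps consist of vertex-disjoint pulls, as those of PULL do. It would be useful to know whether flow-guided pipes can improve PULL at realistic swarm sizes.

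## A Omitted proofs of Section 4.3

### A.1 Proof of Lemma 1

While $W\ne Y$, choose $v\in Y\setminus W$ adjacent to $W$. If $v$ is vacant, choose $u\in X\setminus W$ farthest from $W$ in $G[X]$. Such a vertex exists because $|W|<|Y|\le|X|$. Shortest paths to $W$ from the other vertices avoid $u$, so $X\setminus\{u\}$ is connected. A pull from $u$ to $v$ therefore gives a connected configuration. Whether or not a pull was needed, add $v$ to $W$ and repeat. ∎

### A.2 Proof of Lemma 2

Form a bipartite multigraph whose left side is a copy of $X$ and whose right side is a copy of $(X\setminus R)\cup D$. Whenever a path traverses an edge from $u$ to $v$, join the left copy of $u$ to the right copy of $v$.

Every vertex of $R\cup D$ has degree one. The two copies of any $v\in X\setminus R$ have the same degree, which is at most $c$. Add parallel edges between them until both have degree $c$. By König's edge-coloring theorem, the edges split into $c$ matchings. Each matching covers both copies of every vertex of $X\setminus R$.

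Execute the matchings in turn. An edge $uv$ sends the agent on $u$ to $v$, and all other agents wait. No edge enters $R$, and each vertex of $D$ is entered only once, so there is no vertex conflict. Agents whose moves form a directed cycle wait instead. This removes all swaps without changing the occupied set.

Every configuration reached contains $X\setminus R$ and lies in $X\cup D$. It is therefore connected. ∎

### A.3 Proof of Lemma 3

Add to $\bigcup_iA_i$ the tether of one vertex from each $A_i$. The result is connected and has at most $5k\lambda$ vertices. Extend it to a connected set $S'$ of size exactly $5k\lambda\le n$. Construct $T'\supseteq\bigcup_jB_j$ in the same way.

Since $\mu(G,n)<\lambda$, some relaxed plan from $S'$ to $T'$ has at most $\lambda$ configurations. Of the $4k\lambda$ agents starting in $\bigcup_iA_i$, at most $k\lambda$ end outside $\bigcup_jB_j$. Shorten the trajectories of the others to paths. We obtain at least $3k\lambda$ paths with at most $\lambda$ vertices each. Every vertex lies on at most $\lambda$ of them. At most $4\lambda$ start in any one $A_i$, and at most $4\lambda$ end in any one $B_j$.

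Now give the vertices of $G$ unit capacity. For each $i$, add a source of capacity one with arcs to $A_i$, and a sink of capacity one with arcs from $B_i$. A unit of source-to-sink flow earns $2\lambda$, and a unit of flow through a vertex of $G$ costs 1. Sending $1/(4\lambda)$ along each of our paths is feasible and has profit at least $3k\lambda/4$.

By integrality of minimum-cost flow, we can compute an integral flow of maximum profit. This computation does not need the relaxed plan. Discard the cycles of the flow and its paths of nonpositive profit. The remaining paths are vertex-disjoint, use distinct sources and sinks, and have fewer than $2\lambda$ vertices. Each has profit below $2\lambda$, so there are at least $3k/8\ge k/3$ of them. ∎

### A.4 Proof of Lemma 4

**Choosing pieces.** Let $F$ be a BFS tree of $G[X]$ rooted at $r$, restricted to the shallow vertices. It contains all free vertices. `Split`$(F,X\setminus W,50\lambda)$ gives $p\ge m/(100\Delta\lambda)\ge2k$ pieces. In each piece, choose a subtree of exactly $4\lambda$ vertices containing the top, and call it the *head*.

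Let $K_0$ consist of $W$, all $p$ heads, and all $F$-ancestors of the $p$ tops. This set is connected, and $|K_0\setminus W|\le(4\lambda+7\lambda)p=11\lambda p$. Hence at least half of the pieces contain at most $22\lambda$ vertices of $K_0\setminus W$. Choose $k$ such pieces.

**Assigning jobs.** Apply Lemma 3 to the heads of these pieces and to connected $4\lambda$-vertex subsets of the sites. This is allowed because $5k\lambda\le m\le n$. We obtain $k'\ge k/3$ pipes. Renumber so that pipe $i$ joins the head of piece $P_i$ to site $Q_i$.

Let $E_i$ be the union of pipe $i$, the site $Q_i$, and its two tethers. Then
$$|E_i\setminus W|\le2\lambda+4\lambda+2\lambda=8\lambda.$$
Let $I$ be the set of $i\le k'$ for which $P_i$ contains at most $16\lambda$ vertices of $(\bigcup_jE_j)\setminus W$. By averaging, $|I|\ge k'/2\ge k/6$. Since $50-22-16\ge8$,
$$\Big|P_i\setminus\Big(K_0\cup\bigcup_jE_j\Big)\Big|\ge8\lambda\qquad\text{for every }i\in I.\tag{2}$$

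For $i\in I$, define the *job* $J_i$ as the union of

- the head of $P_i$, pipe $i$, and $Q_i$, and
- the vertices on the tethers of $Q_i$ that lie on no tether of a site $Q_j$ with $j\in I$ and $j<i$.

Two tethers coincide from their first common vertex onward. Thus the part of a tether included in $J_i$ is empty or an initial segment starting in $Q_i$, and $J_i$ is connected. The jobs together cover every $E_i$ with $i\in I$, and $|J_i\setminus K_0|\le8\lambda$.

Each vertex lies in at most four of the sets $P_i\cup J_i$. Indeed, it belongs to at most one piece, one pipe, one site, and the tether part of one job.

**Executing the jobs.** We maintain the current configuration $Y$ and a protected set $K$, initially $X$ and $K_0$, with two invariants.

- **(a)** $K$ is connected, $K\subseteq Y$, and $K_0\subseteq K\subseteq K_0\cup\bigcup_{i\in I}J_i$.
- **(b)** Every vertex of $Y\setminus K$ belongs to $F$, and all its $F$-ancestors lie in $Y$.

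Both hold initially. Let $C_i$ denote the component of $G[J_i\cap K]$ containing the head of $P_i$. Until $C_i=J_i$ for every $i\in I$, repeat the following iteration.

1. While some $C_i$ has an occupied neighbor in $J_i\setminus K$, add that neighbor to $K$.
2. For each $i$ with $C_i\ne J_i$, choose $t_i\in J_i\setminus C_i$ adjacent to $C_i$. This vertex is not in $K$, so it is vacant by step 1. For each vertex chosen, declare exactly one of the indices choosing it *active*.
3. For each active $i$, choose a vertex $u_i\in(P_i\cap Y)\setminus K$ that is deepest in $F$.
4. Move the agents from $R=\{u_i: i\text{ active}\}$ to $D=\{t_i: i\text{ active}\}$, and add $D$ to $K$.

We first check that $u_i$ exists. Each earlier iteration in which $i$ was active protected a new vertex of $J_i\setminus K_0$, and $t_i$ is still unprotected. So $i$ has been active fewer than $8\lambda$ times. Only index $i$ vacates vertices of $P_i$, and by (2), at least $8\lambda$ vertices of $P_i$ never enter $K$. One of them is therefore still occupied.

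Next, no $u_i$ is a proper $F$-ancestor of a vertex $v\in Y\setminus K$. If $v\in P_i$, this would contradict the choice of $u_i$. Otherwise, $v$ would lie in another piece whose top is a descendant of $u_i$. That would give $u_i\in K_0$, again a contradiction.

By (b), every vertex of $(Y\setminus R)\setminus K$ thus reaches $r$ along $F$ inside $Y\setminus R$. Together with (a), this shows that $Y\setminus R$ is connected. It also follows that all proper ancestors of each $u_i$ lie in $Y\setminus R$.

To implement step 4, walk from $u_i$ up to the top of $P_i$, and then through $C_i$ to $t_i$. Shorten this walk to a path. The path lies in $P_i\cup J_i$, and its inner vertices lie in $Y\setminus R$. Both $u_i$ and $t_i$ have a neighbor in $Y\setminus R$. Lemma 2 with $c=4$ therefore performs step 4 in four valid steps. Invariant (a) is preserved because each $t_i$ is adjacent to $K$. Invariant (b) is preserved because no proper ancestor of an unprotected occupied vertex was vacated.

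Each iteration protects a new vertex of every unfinished job, whether or not its index is active. Hence all jobs are finished after at most $8\lambda$ iterations, or $32\lambda$ steps. Let $X'$ be the final configuration, and report the sites $Q_i$ with $i\in I$ as served.

**Shallowness.** Vertices of $X'\setminus K$ are shallow by (b). Vertices of $K_0\setminus W$ are shallow because their $F$-ancestors lie in $K_0$. Finally, let $i\in I$, so that $E_i\subseteq X'$. In $G[X']$, the tethers of $Q_i$ are within distance $\lambda-1$ of $r$. Consequently $Q_i$ is within distance $5\lambda-1$, and pipe $i$ is within distance $7\lambda-3$. These cases cover $X'\setminus W$ and all served sites. ∎

### A.5 Proof of Lemma 5

Line 1 takes fewer than $\lambda$ steps by Lemma 1, applied with a single vertex of $S$ as the common connected set. The target of line 3 contains the tether of each of its $\beta$ added vertices. It is therefore connected, Lemma 1 reaches it within $\beta$ steps, and the resulting pair $(X,W)$ is a state.

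Every block has at least $4\lambda$ vertices. Deleting its top leaves components with fewer than $4\lambda$ vertices, so the block lies within distance $4\lambda$ of its top. Held blocks are contained in $W$ and are therefore sites. The $g$ held blocks have at most $g-1$ held children in total. Thus at least $\lceil g/2\rceil$ of them have at most one held child, as line 8 requires.

We check that line 10 preserves the state. The set $W$ still contains $r$. For every held block, either its top is $r$, or the parent of its top lies in $W_0$, in a held block, or on a tether of a served block. The choice of $q'$ ensures the last case when the parent block is released. Induction on the depth of the top then shows that $W$ is connected. Every vertex that leaves $W$ belongs to a block just served, so it is shallow by Lemma 4. The other free vertices are shallow by the same lemma.

After $z$ blocks have been released,
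$$|W|\le(n-\beta)-4\lambda z+2\lambda z.$$
There are thus at least $y=\beta+2\lambda z$ free vertices, and the value $k$ in line 7 satisfies the hypothesis of Lemma 4. Each call is of at least one of two kinds.

- If $k=\lfloor y/\beta\rfloor$, then $k\ge y/(2\beta)$. The value $y$ grows by at least $2\lambda k/6\ge y/(1200\Delta)$. Since $\beta\le y\le n$, there are $O(\Delta\log(2+n/\lambda))$ such calls.
- If $k=\lceil g/2\rceil$, then $g$ falls by at least $g/12$. Since initially $g\le n/(4\lambda)$, there are $O(\log(2+n/\lambda))$ such calls.

At the end, $W$ consists of $W_0$ and tethers. The set $W_0$ is empty or is a connected set of fewer than $4\lambda$ vertices containing $r$. Hence every occupied vertex is shallow. ∎

### A.6 Proof of Lemma 6

By Lemma 5, $(X,\{r\})$ is a state. We maintain a state with $W\subseteq Z$, so that $m=|Z\setminus W|$ equals the number of free vertices.

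If $m\ge\beta$, then `Split` produces at least $m/(8\Delta\lambda)\ge m/\beta$ pieces in line 13. A trimmed piece is a subtree of $\mathcal B$, so it lies within distance $\lambda$ of its top. It has exactly $4\lambda$ vertices outside $W$ and is therefore a site.

The served sites and their tethers lie in $Z$. By Lemma 4, adding them to $W$ gives a new state. It reduces $m$ by at least
$$4\lambda\cdot\frac16\cdot\frac{m}{2\beta}=\frac{m}{600\Delta}.$$
After $O(\Delta\log(2+n/\lambda))$ calls we have $m<\beta$. Lemma 1 then reaches $Z$ in fewer than $\beta$ steps. ∎

### A.7 Proof of Lemma 8

By (R1), all cells can be rearranged internally and simultaneously in $3s$ steps. For the current configuration $X$ and target $T$, define the *excess* of a cell $C$ as $e=|X\cap C|-|T\cap C|$. The excesses sum to zero and have absolute value at most $s$.

In one phase, each cell with $e>0$ places $\min\{e,\ell\}$ selected agents on its slots. Each cell with $e<0$ places $\min\{-e,\ell\}$ selected vacancies on its slots. One permutation of the slots then exchanges as many selected agents with selected vacancies as possible. A phase takes at most $3s+\rho$ steps.

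No excess moves away from zero or crosses it. Either all selected agents or all selected vacancies are used. Hence the largest surplus or the largest deficit drops by $\ell$ or becomes zero. After at most $2\lceil s/\ell\rceil$ phases, every excess is zero. A final rearrangement inside the cells reaches $T$. ∎

## B Omitted proofs of Section 5

### B.1 Proof of Theorem 10

**Construction.** Let $H$ be a connected bounded-degree graph on $\{0,\dots,4k-4\}$ with $\mathrm{rt}(H)=O(\ell)$. If $k\le\ell$ or $k$ is below an absolute constant, take the path in the natural order. Otherwise, take a strong expander of fixed degree and use (R2). The graph $G$ has three parts.

- The *room* is $H\square\mathsf P_\ell$. Its copies of $\mathsf P_\ell$ are the *columns* $0,\dots,4k-4$.
- The *rim* is a path on $n=(k-1)(2\ell+4)+1$ vertices. Its *feet* $0,\dots,k-1$ are spaced $2\ell+4$ apart and include both endpoints.
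- For each $i$, *corridor* $i$ is a path of $\ell$ new vertices. One end is adjacent to foot $i$, and the other to the first vertex of column $4i$.

If $H$ is the path, $G$ is a grid map. Place the room on $[0,4k-4]\times[\ell+1,2\ell]$, corridor $i$ on $\{4i\}\times[1,\ell]$, and foot $i$ at $(4i,0)$. Between feet $i$ and $i+1$, the rim descends from $(4i+1,0)$ to $(4i+1,-\ell)$, passes through $(4i+2,-\ell)$, and ascends from $(4i+3,-\ell)$ to $(4i+3,0)$. These points induce exactly the stated edges.

**Relaxed plans.** Make one cell for each column, with the vertices of the column as its slots. To the cell of column $4i$, add corridor $i$, foot $i$, and any rim vertices strictly between feet $i$ and $i+1$. The cells are connected and have $O(\ell)$ vertices. By (R1), the room has routing number $O(\ell)$. Lemma 8 gives $\mu(G,n)=O(\ell)$, and (1) gives $\mu(G,n)\ge\ell$.

**Valid plans.** Let $S$ be the rim. Let $T$ be a connected $n$-vertex subset of the room, which has $(4k-3)\ell\ge n$ vertices. Consider a valid plan with configurations $X_0=S,X_1,\dots$, and let $x_t$ be the number of agents off the rim at time $t$. This is also the number of vacant rim vertices.

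Suppose that $X_{t+1}$ meets the rim. Let $f\le x_{t+1}/\ell$ be the number of corridors that it fills completely. If its rim vertices form two or more maximal intervals, connectivity forces each interval to contain the foot of a full corridor. There are therefore at most $f+1$ intervals.

Let $v$ be a rim vertex that is occupied at time $t$ and vacant at time $t+1$. There are two cases.

- The agent on $v$ moved along the rim. Then $v$ is adjacent to an end of an occupied interval of $X_{t+1}$. There are at most $2(f+1)$ such vertices.
- The agent entered the corridor whose foot is $v$. Since $v$ is now vacant, the agent can be connected to the rim only if that corridor is full. There are at most $f$ such vertices.

It follows that
$$x_{t+1}-x_t\le3f+2\le\frac3\ell\,(x_{t+1}+\ell).$$
Since $\ell\ge6$, this gives $x_{t+1}+\ell\le(1+6/\ell)(x_t+\ell)$.

Let $X_{\tau+1}$ be the first configuration that misses the rim. From $x_0=0$ we get $x_\tau+\ell\le\ell e^{6\tau/\ell}$. Every agent on the rim at time $\tau$ leaves it in one step and must stand on a foot. Thus $x_\tau\ge n-k\ge(k-1)\ell$. Combining the two inequalities gives $e^{6\tau/\ell}\ge k$, so $\tau\ge(\ell/6)\ln k$. ∎

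### B.2 Proof of Proposition 11

Let $\ell\ge3$, $k=\ell^2$, and $n=k+1$. Take the room $\mathsf K_k\square\mathsf P_\ell$ and a new vertex, the *hub*. Join the hub to the first vertex of each column by a separate corridor of $3\ell$ new vertices. The maximum degree is $k+1=n$.

Use each column together with its corridor as a cell, with the column as its slots, and add the hub to one cell. Lemma 8, (R1) and (1) give $\mu(G,n)=\Theta(\ell)$ and $M(G,n)=O(n)$.

Let $S$ consist of the hub and its $k$ neighbors, and let $T$ be a connected $n$-vertex subset of the room. Consider a valid plan of makespan $\tau$. At most $\tau$ of the $k$ agents starting in corridors ever visit the hub. Each of the others traverses its own corridor, and so stands in the middle third of that corridor at $\ell$ or more distinct times.

At each such time, some agent is outside that corridor, because $n>3\ell$. Connectivity then forces the corridor to hold at least $\ell$ agents. The corridors are disjoint, so counting occupied vertices over the times $1,\dots,\tau$ gives
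$$(k-\tau)\ell^2\le n\tau.$$
Since $\ell^2=k$ and $n=k+1$, we obtain $\tau\ge k^2/(2k+1)\ge k/3$.

Thus $M/\mu=\Theta(\sqrt\Delta)$ on these graphs, while $\log(2+n/\mu)=O(\log\Delta)$. This rules out every exponent $c<1/2$. ∎
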